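# The Mutual Information of Random Joint Source–Channel Codes: A Short Proof of Merhav's Formula Without the Random Energy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav derived a formula for the mutual information rate between a finite-alphabet source and the output of a discrete memoryless channel, when the codewords are drawn independently from a general distribution. The formula concerns the paramagnetic phase, where decoding is unreliable. It assumes that the source and the channel have limiting entropy functions, that of the source being concave, and that the dominant energies are well defined. We give a short, self-contained proof under these conditions. A Jensen bound known from channel resolvability eliminates the codebook and leaves two random variables, a self-information and an information density. One elementary lemma on Gibbs distributions evaluates both. No codewords are counted, and the random energy model is not needed. Under the same conditions, we also show that the formula holds for almost every sequence of codes.

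## 1 Introduction

We begin with two questions, of which the first looks much harder than the second.

In the first, a source vector $\mathbf S$ of length $N$ is drawn from a distribution $P$. Each possible source vector has a codeword of length $n=\lambda N$, drawn independently from a distribution $M$. The codeword of $\mathbf S$ is sent over a channel $W$, whose output is $\mathbf Y$. How much does a receiver who knows the codebook learn about $\mathbf S$?

In the second there is no codebook. We draw one vector $\mathbf S$ from $P$ and one vector $\mathbf X$ from $M$, and we send $\mathbf X$ over the channel. Let $Q$ be the distribution of the output. What are the typical values of

$$
\ell=\ln\frac1{P(\mathbf S)}\qquad\text{and}\qquad \imath=\ln\frac{W(\mathbf Y|\mathbf X)}{Q(\mathbf Y)}\;? \tag{1}
$$

Merhav [1, Theorem 1] answered the first question in the paramagnetic phase, for finite alphabets. Neither $P$ nor $M$ has to be a product distribution, but they must satisfy the large deviations assumptions recalled in Section 4. His derivation follows the random energy model (REM) [2], [3]. It counts the incorrect messages at each energy level, invokes the concentration of these counts, and combines them by a supremal convolution. It then solves an equilibrium equation and identifies the resulting thermodynamical entropy with the conditional entropy of the source.

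We prove the same theorem by reducing the first question to the second. The expected mutual information always lies between $\mathbf E\min\{\ell,\imath\}-\ln2$ and $\mathbf E\,\imath$. Moreover, Bayes' rule shows that, given $\mathbf Y$, the transmitted codeword has exactly a Gibbs distribution relative to $M$. The assumptions of [1] therefore determine $\imath$ in the same way as they determine $\ell$, and one lemma covers both. None of the REM steps listed above is needed.

The tools are not new. The Jensen step in our lower bound appears in Hou and Kramer [4, eqs. (9) and (35)], whose work follows that of Wyner [5], Han and Verdú [6], and Hayashi [7]. Theirs is the closest and simplest earlier argument that we know. They complete it with typical sets, for i.i.d. codeword symbols and uniform or i.i.d. messages, and in that setting they obtain a sharper error term than we do. Wu and Xie [8] computed the output entropy rate for uniform messages and typical i.i.d. codewords, using the Vapnik–Chervonenkis theorem. The theorems of [4] and [8] do not cover the general sources and ensembles of [1]. Our lemma is a form of Laplace's method (cf. [9, Section 4.3]), and its use for the channel is akin to the generalized asymptotic equipartition property [10]. Viewing the transmitted word as a Gibbs sample is familiar from the Nishimori line [11]. Our contribution is to show that these two elementary tools suffice for the whole theorem.

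Section 2 fixes the notation, and Section 3 proves the lemma. Section 4 states and proves the theorem. Section 5 passes from the ensemble average to individual codes.

## 2 Notation Conventions

Vectors are written in boldface, with capitals for random vectors and lower case for their values. The source, input and output alphabets $\mathcal S$, $\mathcal X$ and $\mathcal Y$ are finite. Logarithms are natural, $\ln 0=-\infty$, and concave functions may take the value $-\infty$. The binary entropy function is $h_2$.

The random codebook is $\mathcal C$, and $I_{\mathcal C}(\mathbf S;\mathbf Y)$ is the mutual information with the codebook held fixed. Unless stated otherwise, probabilities, expectations and information measures without this subscript include the randomness of $\mathcal C$.

## 3 Background

Fix $\beta>0$. For each $n$, let $\mu_n$ be a measure on a finite set, with total mass at most $e^{cn}$ for a constant $c$. Let $\mathcal E_n$ be a Hamiltonian on this set, with values in $[0,\infty]$. The associated Gibbs distribution is

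$$
G_n(\mathbf u)=\frac{\mu_n(\mathbf u)e^{-\beta\mathcal E_n(\mathbf u)}}{Z_n},
$$

where $Z_n>0$ is the normalizing constant. Define the energy shells and the entropy function by

$$
T_{n,\delta}(\epsilon)=\Big\{\mathbf u:\ \Big|\frac{\mathcal E_n(\mathbf u)}n-\epsilon\Big|\le\frac\delta2\Big\},
\qquad
\sigma(\epsilon)=\lim_{\delta\to0}\lim_{n\to\infty}\frac1n\ln\mu_n\big(T_{n,\delta}(\epsilon)\big).
$$

**Lemma 1.** *Suppose that $\sigma(\epsilon)\in[-\infty,c]$ exists for every $\epsilon\ge0$. Let $\bar\epsilon\ge0$ be such that no $\epsilon\ne\bar\epsilon$ maximizes $f(\epsilon)=\sigma(\epsilon)-\beta\epsilon$ on $[0,\infty)$. Then $\sigma(\bar\epsilon)$ is finite and, for $\mathbf U$ drawn from $G_n$,*

$$
\frac1n\ln\frac{\mu_n(\mathbf U)}{G_n(\mathbf U)}\to\sigma(\bar\epsilon)\qquad\text{in probability.}
$$

*Proof.* On $T_{n,\delta}(\epsilon)$, the weight $e^{-\beta\mathcal E_n}$ is within a factor $e^{n\beta\delta/2}$ of $e^{-n\beta\epsilon}$. Hence

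$$
\frac1n\ln G_n\big(T_{n,\delta}(\epsilon)\big)+\frac1n\ln Z_n\to f(\epsilon), \tag{2}
$$

in the sense that the upper and lower limits in $n$ both tend to $f(\epsilon)$ as $\delta\to0$. Since $G_n\le1$, it follows that $\liminf_n\frac1n\ln Z_n\ge\sup f$.

If $\epsilon\ne\bar\epsilon$, then $f(\epsilon)<\sup f$, and in particular $\sup f>-\infty$. By (2), a thin enough shell around such an $\epsilon$ has probability tending to zero. The event $\mathcal E_n(\mathbf U)>nK$ has probability at most $e^{n(c-\beta K)}/Z_n$, which also tends to zero for a large constant $K$. For any $\eta>0$, finitely many of the thin shells cover the compact set of energies $\{\epsilon\in[0,K]:|\epsilon-\bar\epsilon|\ge\eta\}$. Thus $\mathcal E_n(\mathbf U)/n\to\bar\epsilon$ in probability.

Every shell around $\bar\epsilon$ therefore has probability tending to one. Now (2) gives $\frac1n\ln Z_n\to f(\bar\epsilon)$, so $f(\bar\epsilon)=\sup f$ is finite. The lemma follows from $\ln(\mu_n/G_n)=\beta\mathcal E_n+\ln Z_n$. $\Box$

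## 4 Formulation, Main Result and Discussion

The model is that of [1, Section 4]. The source and the discrete memoryless channel are written as

$$
P(\mathbf s)\propto e^{-\beta\mathcal E_S(\mathbf s)},\qquad W(\mathbf y|\mathbf x)\propto e^{-\beta\mathcal E_C(\mathbf x,\mathbf y)},
$$

where $\mathbf s\in\mathcal S^N$, $\mathbf x\in\mathcal X^n$, $\mathbf y\in\mathcal Y^n$ and $n=\lambda N$. As in [1], energies are non-negative, and the channel's constant of proportionality is the same for all possible codewords. The codewords $\mathbf X(\mathbf s)$ are drawn independently from $M$, and $\mathbf X=\mathbf X(\mathbf S)$ is transmitted. We need only the following parts of the assumptions of [1].

**A.1** For every $\epsilon\ge0$, the limit

$$
\Sigma_S(\epsilon)=\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\ln\big|\{\mathbf s:\ |\mathcal E_S(\mathbf s)/N-\epsilon|\le\delta/2\}\big|
$$

exists, and $\Sigma_S$ is concave.

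**A.2** There is a deterministic function $\phi$ such that, almost surely, for all $\epsilon\ge0$,

$$
\phi(\epsilon)=\lim_{\delta\to0}\lim_{n\to\infty}\frac1n\ln M\{\mathbf x:\ |\mathcal E_C(\mathbf x,\mathbf Y)/n-\epsilon|\le\delta/2\}.
$$

To state the theorem, define

$$
\Sigma_0(\epsilon)=\frac1{1+\lambda}\max\big\{\Sigma_S(a)+\lambda\phi(b):\ a,b\ge0,\ a+\lambda b=(1+\lambda)\epsilon\big\}. \tag{3}
$$

(The maximum is attained: $\Sigma_S$ and $\phi$ are upper semicontinuous, because a shell contains thinner shells around all nearby energies.) Let $\Sigma=\Sigma_0$ where $\Sigma_0\ge0$, and let $\Sigma=-\infty$ elsewhere. Put

$$
\epsilon_0=\arg\max_{\epsilon\ge0}[\Sigma(\epsilon)-\beta\epsilon],\qquad
\zeta(t)=\sup_{\epsilon\ge0}[\phi(\epsilon)-t\epsilon],\qquad
\epsilon_C=-\zeta'(\beta).
$$

We call these energies *well defined* if the maximizer $\epsilon_0$ exists and is unique, and $\zeta'(\beta)$ exists. This is presupposed in [1], where both are given as derivatives of Legendre transforms. Since $\zeta$ is non-increasing, $\epsilon_C\ge0$.

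Up to a common factor, the correct message and the erroneous messages contribute

$$
Z_c=P(\mathbf S)W(\mathbf Y|\mathbf X),\qquad Z_e=\sum_{\mathbf s\ne\mathbf S}P(\mathbf s)W(\mathbf Y|\mathbf X(\mathbf s))
$$

to the partition function of the posterior. We say that $Z_c$ *dominates* if $\Pr\{Z_e\le e^{-\gamma N}Z_c\}\to1$ for some $\gamma>0$.

**Theorem 1** (Merhav [1]). *Assume A.1 and A.2, let $\epsilon_0$ and $\epsilon_C$ be well defined, and let $\Sigma(\epsilon_0)>0$. Suppose that at least one of the following holds:*

*(a) $\phi$ is concave;*

*(b) $Z_c$ does not dominate.*

*Then*

$$
\lim_{N\to\infty}\frac{\mathbf E\,I_{\mathcal C}(\mathbf S;\mathbf Y)}N=-\lambda\phi(-\zeta'(\beta)).
$$

*Remark.* Conditions (a) and (b) both come from the text immediately preceding the theorem in [1]. There, $\zeta$ is introduced for concave $\phi$, and the theorem is asserted for the case in which $Z_c$ does not dominate and $Z_e$ is not frozen. Either condition suffices here, so Theorem 1 contains the original statement.

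*Proof.* Let $Q(\mathbf y)=\sum_{\mathbf x}M(\mathbf x)W(\mathbf y|\mathbf x)$, define $\ell$ and $\imath$ by (1), and put $I_0=-\lambda\phi(\epsilon_C)$.

*Step 1: Eliminating the codebook.* The triple $(\mathbf S,\mathbf X,\mathbf Y)$ has distribution $P(\mathbf s)M(\mathbf x)W(\mathbf y|\mathbf x)$. Given this triple, each untransmitted codeword still has distribution $M$, so

$$
\mathbf E\Big\{\frac{Z_e}{Z_c}\,\Big|\,\mathbf S,\mathbf X,\mathbf Y\Big\}\le\frac{Q(\mathbf Y)}{P(\mathbf S)W(\mathbf Y|\mathbf X)}=e^{\ell-\imath}. \tag{4}
$$

Given the code and the output, the true message has posterior probability $Z_c/(Z_c+Z_e)$. Jensen's inequality and (4) give

$$
\mathbf E\,I_{\mathcal C}(\mathbf S;\mathbf Y)=\mathbf E\Big\{\ell-\ln\Big(1+\frac{Z_e}{Z_c}\Big)\Big\}
\ge\mathbf E\big\{\ell-\ln(1+e^{\ell-\imath})\big\}
\ge\mathbf E\min\{\ell,\imath\}-\ln2. \tag{5}
$$

In the other direction, $(\mathbf S,\mathcal C)\to\mathbf X\to\mathbf Y$ is a Markov chain, so

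$$
\mathbf E\,I_{\mathcal C}(\mathbf S;\mathbf Y)=I(\mathbf S;\mathbf Y|\mathcal C)\le I(\mathbf X;\mathbf Y)=\mathbf E\,\imath. \tag{6}
$$

*Step 2: Evaluating $\imath$ and $\ell$.* Given $\mathbf Y=\mathbf y$, the vector $\mathbf X$ has distribution $M(\mathbf x)W(\mathbf y|\mathbf x)/Q(\mathbf y)$. This is the Gibbs distribution with $\mu_n=M$ and Hamiltonian $\mathcal E_C(\cdot,\mathbf y)$, and for it $\ln(\mu_n/G_n)=-\imath$.

If $\epsilon$ maximizes $\phi(\epsilon)-\beta\epsilon$, then the line $t\mapsto\phi(\epsilon)-t\epsilon$ touches $\zeta$ from below at $\beta$, which forces $\epsilon=\epsilon_C$. By A.2, Lemma 1 therefore applies for almost every sequence of outputs. It shows that $I_0$ is finite and that $\Pr\{|\imath/N-I_0|>\eta\mid\mathbf Y\}\to0$ almost surely, for each $\eta>0$. Taking expectations, we get

$$
\imath/N\to I_0\qquad\text{in probability.} \tag{7}
$$

For the source, let $(a,b)$ attain the maximum in (3) at $\epsilon_0$, so that

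$$
\Sigma_S(a)+\lambda\phi(b)=(1+\lambda)\Sigma(\epsilon_0)>0. \tag{8}
$$

We claim that $a$ is the unique maximizer of $\Sigma_S(\epsilon)-\beta\epsilon$. If some other point did at least as well, we could move $a$ slightly towards it, keeping $b$ fixed. By concavity, the left side of (8) would stay positive and $\Sigma_S(a)-\beta a$ would not decrease. The new value of $(a+\lambda b)/(1+\lambda)$ would then be a second maximizer of $\Sigma(\epsilon)-\beta\epsilon$, contrary to the uniqueness of $\epsilon_0$. Lemma 1, with the counting measure on $\mathcal S^N$, now gives

$$
\ell/N\to\Sigma_S(a)\qquad\text{in probability.} \tag{9}
$$

*Step 3: Showing that $\Sigma_S(a)\ge I_0$.* Under (a), the argument just used for $a$ shows that $b$ maximizes $\phi(\epsilon)-\beta\epsilon$. Hence $b=\epsilon_C$, and (8) gives the inequality.

Under (b), suppose that $I_0-\Sigma_S(a)=3\gamma>0$. By (4), Markov's inequality, (7) and (9),

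$$
\Pr\{Z_e>e^{-\gamma N}Z_c\}\le\Pr\{\ell-\imath>-2\gamma N\}+e^{-\gamma N}\to0.
$$

Thus $Z_c$ dominates, a contradiction.

*Step 4: Taking the limit.* By Steps 2 and 3, both $\imath/N$ and $\min\{\ell,\imath\}/N$ tend to $I_0$ in probability. Both are bounded in absolute value by $|\imath|/N$, because $\ell\ge0$. Furthermore,

$$
\mathbf Ee^{-\imath}\le\sum_{\mathbf x,\mathbf y}M(\mathbf x)Q(\mathbf y)=1,\qquad
\mathbf Ee^{\imath}\le\mathbf E\frac1{Q(\mathbf Y)}\le|\mathcal Y|^n,
$$

so $\mathbf Ee^{|\imath|/n}\le(1+|\mathcal Y|^n)^{1/n}\le2|\mathcal Y|$. The two sequences are therefore uniformly integrable, and their expectations tend to $I_0$. The theorem follows from (5) and (6). $\Box$

*Discussion.* The REM calculation needs the counts of erroneous messages to be neither much larger nor much smaller than their means, and it is the second requirement that calls for a concentration argument. Here the first requirement is replaced by the single expectation (4), and the second by the data processing inequality (6).

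The proof also uses less than [1] assumes. It does not use the differentiability of $\Sigma_S$ or $\phi$, the uniform convergence or the convergence of expectations in the original A.2, or Assumption A.3 (concavity of $\Sigma_0$ where it is non-negative). The channel need not be memoryless, and pairwise independence of the codewords is enough for (4).

*Example 1.* Let the source be memoryless with entropy $H(S)$, and let the codeword symbols be i.i.d. copies of $X$. For a memoryless channel, the law of large numbers replaces Step 2. Steps 1 and 4 then give the rate $\lambda I(X;Y)$ whenever $H(S)\ge\lambda I(X;Y)$. For Bernoulli($m$) codeword symbols and a binary symmetric channel with crossover probability $p$, this rate is

$$
\lambda\big[h_2\big(m(1-p)+p(1-m)\big)-h_2(p)\big],
$$

as in [1, Example 1].

*Example 2.* Conditions (a) and (b) cannot both be omitted from Theorem 1. Take a uniform binary source with $\mathcal E_S=0$, and let $\lambda=2$, $\beta=1$ and $\mathcal E_C=-\ln W$. The channel reproduces the inputs $0$ and $1$, and turns a third input, $2$, into a fair bit. A codeword equals $(2,\dots,2)$ with probability $e^{-n/4}$, and is otherwise uniform on $\{0,1\}^n$.

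Then $\phi(0)=-\ln2$, $\phi(\ln2)=-1/4$, and $\phi=-\infty$ elsewhere. The function $\Sigma$ is finite at just one point, where it equals $(\ln2-\frac12)/3>0$. Also, $\zeta'(1)=0$. The formula would give $2\ln2$, which exceeds the entropy of the source.

## 5 Application to Typical Codes

A remark in [1] states that the formula also holds almost surely over the choice of codes. We deduce this from McDiarmid's inequality [12]: if $F$ is a function of finitely many independent random variables, and changing the $k$th variable changes $F$ by at most $c_k$, then

$$
\Pr\{|F-\mathbf EF|\ge t\}\le2\exp\Big\{-2t^2\Big/\sum_kc_k^2\Big\}\qquad(t>0).
$$

For a similar use of this inequality with the total variation distance, see [13, Lemma 1].

**Theorem 2.** *For any source and channel with finite alphabets, mutually independent codewords, and any $t>0$,*

$$
\Pr\big\{|I_{\mathcal C}(\mathbf S;\mathbf Y)-\mathbf E\,I_{\mathcal C}(\mathbf S;\mathbf Y)|\ge t\big\}\le2e^{-t^2/2}.
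$$

*If the hypotheses of Theorem 1 also hold, then $I_{\mathcal C}(\mathbf S;\mathbf Y)/N\to-\lambda\phi(-\zeta'(\beta))$ almost surely.*

*Proof.* Fix $\mathbf s$, put $p=P(\mathbf s)$, and let $B$ be the indicator of $\{\mathbf S=\mathbf s\}$. The chain rule gives

$$
I_{\mathcal C}(\mathbf S;\mathbf Y)=I_{\mathcal C}(B;\mathbf Y)+(1-p)\,I_{\mathcal C}(\mathbf S;\mathbf Y|B=0).
$$

The last term does not involve the codeword of $\mathbf s$, and the term before it lies in $[0,h_2(p)]$. Changing that codeword therefore changes the mutual information by at most

$$
c_{\mathbf s}=h_2(p)=2p\ln\frac1{\sqrt p}+(1-p)\ln\frac1{1-p}\le2\sqrt p,
$$

where we used $\ln u\le u-1$ twice. Hence $\sum_{\mathbf s}c_{\mathbf s}^2\le4$, and McDiarmid's inequality gives the first assertion. For the second, take $t=\sqrt N$ and apply the Borel–Cantelli lemma and Theorem 1. $\Box$
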